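# GRADIENT STOPPING IN PHYSICS-INFORMED TRAINING: AN EXACT CONVERGENCE CRITERION AND OPTIMAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PitStop trains physics-informed models by stopping the gradient at the earlier state of each time-stepping residual. Its known convergence criterion is only sufficient, covers only strictly contracting linear schemes, and bounds neither the rate nor the error of the limit. We determine exactly when PitStop converges on a linear scheme for all features and horizons: the numerical range of the propagator must be a proper subset of the closed unit disc, and the weight of the initial condition must exceed an explicit threshold. We then remove this restriction by weighting the residuals in time. The weighted method converges globally for every Lipschitz scheme, linear or nonlinear, and its limit is quasi-optimal for the supervised loss. For each linear scheme, it attains the best approximation factor possible for any rule that sends no feedback forward in time. For norm-preserving schemes with $n$ steps this factor is $n+1$, whereas minimizing any fixed reweighting of the physics-informed loss gives at least $(n+1)^2/4$. The convergence guarantee also extends to continuous time.

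## 1 INTRODUCTION

Physics-informed training fits a model to the residuals of a differential equation, although the quantity of interest is the distance to the solution. When the model cannot represent the solution, these two objectives may have very different minimizers.

The PitStop paper (Anonymous) responds by dropping the part of the gradient that changes earlier states. The resulting iteration is not a descent method, so its convergence needs a separate argument. The central result of that paper, its Theorem 2, treats linear residuals $My_i-Ny_{i-1}-c_i$ with weight $\alpha$ on the initial condition. It proves convergence for all features provided that

$$\sigma_{\min}(M^\top M)>\|M^\top N\|\qquad\text{and}\qquad \alpha>\|M^\top N\|.\tag{1}$$

This condition forces every mode to decay. It therefore excludes any scheme that conserves mass or energy. The same paper leaves nonlinear problems, the quality of the fixed point, and continuous time as open questions.

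In this work, we replace (1) by a necessary and sufficient condition and address all three questions for models that are linear in their parameters. Our contributions are:

- An exact feature-independent convergence criterion for PitStop, with the exact threshold for $\alpha$ and an explicit learning rate (Theorem 1).
- Time weights under which PitStop converges globally for every Lipschitz scheme, with explicit bounds on the rate and the supervised loss (Theorem 2).
- A lower bound that matches the error bound exactly for each linear scheme, and a quadratic separation from loss minimization and from unweighted PitStop (Theorems 3 and 4).
- A convergent formulation that needs no time discretization (Theorem 5).

## 2 PROBLEM SETUP

**Time-stepping schemes** A trajectory is $y=(y_0,\dots,y_n)$ with $y_i\in\mathbb R^d$ and $n\ge1$. Its residuals are

$$R_0=y_0-y^{\rm init},\qquad R_i=My_i-E_i(y_{i-1})\quad(1\le i\le n).$$

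The implicit part $M$ is a nonsingular matrix. The explicit parts $E_i$ may be nonlinear. We write $\Phi_i=M^{-1}E_i$ for the step map and normalize the residuals as

$$r_0=R_0,\qquad r_i=M^{-1}R_i=y_i-\Phi_i(y_{i-1}).$$

The solution $y^{\rm sol}$ is the unique trajectory with $r=0$. A scheme is *linear* if $E_i(x)=Nx+c_i$, and its *data* are then $y^{\rm init},c_1,\dots,c_n$.

**Loss functions** The model is $y=A\theta$, where the feature matrix $A$ has full column rank and block rows $A_0,\dots,A_n$. The physics-informed and supervised losses are

$$L_{PI}=\alpha\|R_0\|^2+\sum_{i=1}^n\|R_i\|^2,\qquad L_{SV}(\theta)=\|A\theta-y^{\rm sol}\|^2,$$

with $\alpha>0$. For a given linear scheme and horizon, the *approximation factor* $\Lambda$ of a method with fixed point $\theta^*$ is the supremum of $L_{SV}(\theta^*)/\min L_{SV}$ over all features and data with $\min L_{SV}>0$.

**Notation** Norms are Euclidean or spectral. We write $\|x\|_W^2=x^*Wx$ and $\kappa(A)=\|A\|/\sigma_{\min}(A)$. The numerical range and numerical radius of a square matrix are

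$$\mathcal N(S)=\{h^*Sh: h\text{ complex},\ \|h\|=1\},\qquad \nu(S)=\max_{z\in\mathcal N(S)}|z|.$$

## 3 METHOD

Let $W=\operatorname{diag}(W_0,\dots,W_n)$ have symmetric positive definite blocks. *Weighted PitStop* is the iteration

$$\theta_{k+1}=\theta_k-\eta\,u(\theta_k),\qquad u(\theta)=A^\top W\,r(A\theta).\tag{2}$$

The original method, $u=\alpha A_0^\top R_0+\sum_{i\ge1}A_i^\top M^\top R_i$, corresponds to

$$W=\operatorname{diag}(\alpha I,M^\top M,\dots,M^\top M).\tag{3}$$

An error at time $i$ affects all later states, so we weight it by its total effect on them. If $E_i\circ M^{-1}$ is $\gamma_i$-Lipschitz, the *scalar weights* are

$$w_n=1,\qquad w_{i-1}=1+\gamma_i^2w_i,\qquad W_i=w_i\,M^\top M/\sigma_{\min}(M)^2.\tag{4}$$

For $\gamma_i=1$ this gives $w_i=n+1-i$. These weights need no linear solves, and an iteration costs essentially the same as one of PitStop.

**Algorithm 1** PitStop with scalar weights

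1. Compute $w_n,\dots,w_0$ from (4).
2. Evaluate $y\leftarrow A\theta$.
3. Form $L\leftarrow w_0\|MR_0\|^2+\sum_{i\ge1}w_i\|My_i-\operatorname{StopGradient}(E_i(y_{i-1}))\|^2$.
4. Update $\theta\leftarrow\theta-\eta\nabla_\theta L/(2\sigma_{\min}(M)^2)$ and return to step 2.

For a linear scheme with $J=M^{-1}N$, the effect of an error is measured exactly by the *Gramian weights*

$$W_i=G_i:=\sum_{k=0}^{n-i}(J^k)^\top J^k,\qquad \Gamma_*:=\|G_0\|.\tag{5}$$

They are Fourier multipliers for periodic problems with constant coefficients. In general, applying them can cost as much as a rollout.

## 4 THEORY

We first characterize the original method and then analyze the weighted one. All proofs are in Appendix A.

### 4.1 THE LINEAR ITERATION

For a linear scheme, $r(y)=T(y-y^{\rm sol})$, where $T$ has blocks $I$ on the diagonal and $-J$ on the subdiagonal. With $K=WT$, the iteration matrix of (2) is $I-\eta A^\top KA$. Its spectral radius $\rho$ is the convergence rate. We say that convergence is *feature-independent* at horizon $n$ if for every $A$ there is an $\eta>0$ with $\rho<1$.

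### 4.2 CONVERGENCE CRITERION

Let $S=NM^{-1}$ be the propagator. As long as $X_k$ is positive definite, define

$$X_1=I,\qquad X_{k+1}=I-\tfrac14S^\top X_k^{-1}S,\qquad \alpha_k=\tfrac14\lambda_{\max}(N^\top X_k^{-1}N).$$

**Theorem 1: Exact feature-independent convergence criterion**

*Consider the original PitStop method (3) on a linear scheme.*

*(a) Convergence is feature-independent at horizon $n$ if and only if $X_1,\dots,X_n\succ0$ and $\alpha>\alpha_n$. In that case, $\rho<1$ for every $0<\eta\le1/(\|W\|\|A\|^2)$.*

*(b) Some $\alpha$ gives feature-independent convergence at all horizons if and only if*

$$\mathcal N(S)\subsetneq\{z\in\mathbb C:|z|\le1\}.\tag{6}$$

*For nonsingular $N$, this is equivalent to $\nu(S)\le1$.*

*(c) If (6) holds, every $\alpha\ge\|M\|^2$ works at all horizons, and for such $\alpha$ the learning rates in (a) give*

$$\rho\le1-\eta\,\sigma_{\min}(M)^2\sigma_{\min}(A)^2\,(1-\nu(S)).$$

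*If (6) fails, no $\alpha$ works at any sufficiently large horizon. In particular, none works once $\nu(S)\cos\frac{\pi}{n+1}\ge1$.*

To compare with (1), note that $S=M^{-\top}(M^\top N)M^{-1}$, so (1) implies $\|S\|<1$. Whenever $\|S\|\le1$, induction gives $X_k\succeq\frac{k+1}{2k}I$, and hence

$$\alpha_n\le\frac{n}{2(n+1)}\|N\|^2.\tag{7}$$

Under (1) we also have $\|N\|^2\le\|M^\top N\|^2/\sigma_{\min}(M)^2\le\|M^\top N\|$. Theorem 1 thus recovers the earlier criterion with at most half its threshold for $\alpha$. It also admits schemes with $\|S\|=1$, and some with $\|S\|$ arbitrarily close to 2.

### 4.3 CONVERGENCE RATE

Condition (6) is a real restriction, which even stable schemes can violate (Section 5). Weights remove it. Let $Q=\operatorname{diag}(Q_0,\dots,Q_n)\succeq0$ specify the error to be controlled. We call $W$ *admissible for $Q$* if $W_n\succeq Q_n$ and

$$\|\Phi_i(x)-\Phi_i(x')\|_{W_i}^2+\|x-x'\|_{Q_{i-1}}^2\le\|x-x'\|_{W_{i-1}}^2\tag{8}$$

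for all $x,x'$ and $1\le i\le n$.

**Theorem 2: Global convergence and quasi-optimality for nonlinear schemes**

*(a) Let $W$ be admissible for $Q$. For every $A$, the iteration (2) has a unique fixed point $\theta^*$. It converges geometrically from every starting point if $0<\eta<1/(\|W\|\|A\|^2)$, and*

$$\|A\theta^*-y^{\rm sol}\|_Q^2\le\min_\theta\|A\theta-y^{\rm sol}\|_W^2.\tag{9}$$

*(b) If $W$ is admissible for $Q=I$, then with $\Gamma=\|W\|$ and $\eta=1/(\Gamma\|A\|^2)$,*

$$\|\theta_k-\theta^*\|^2\le\Big(1-\frac1{\Gamma\kappa(A)^2}\Big)^k\|\theta_0-\theta^*\|^2,\qquad L_{SV}(\theta^*)\le\Gamma\min_\theta L_{SV}(\theta).$$

*(c) Part (b) applies to every Lipschitz scheme with the weights (4) and $\Gamma=\kappa(M)^2\max_iw_i$. It applies to every linear scheme with the weights (5) and $\Gamma=\Gamma_*$.*

*(d) If every $E_i\circ M^{-1}$ is nonexpansive and $\alpha\ge\|M\|^2$, part (a) applies to the original method (3) with $Q=\operatorname{diag}(0,\dots,0,M^\top M)$.*

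A single constant thus controls both speed and accuracy. For explicit nonexpansive schemes, we can take $\Gamma=n+1$. For a linear scheme with $\|J^k\|\le C$ for $0\le k\le n$, we have $\Gamma_*\le C^2(n+1)$.

Part (d) extends the guarantee for the unmodified method to nonlinear schemes. For $M=I$ and $\alpha=1$, it also shows that the squared error at the final time is at most $\min L_{SV}$.

The proof of (9) uses only stationarity. The bound therefore holds at every stationary point of a differentiable nonlinear model, with the minimum taken over the affine tangent space of the model. For a network with a linear last layer, this space contains every refit of that layer.

### 4.4 FIXED POINTS

We next ask whether a different feedback rule could do better. A *backward rule* is an update $u=A^\top B\,r(A\theta)$ with $B$ block upper triangular, so that no residual sends feedback to a later state. The matrix $B$ may depend on the features, the data, the parameters and the iteration number.

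This class contains weighted PitStop, Gradient Descent on $L_{PI}$, their mixtures, and their adaptively reweighted versions.

**Theorem 3: Exact optimality for every linear scheme**

*For every linear scheme and horizon, there are data with the following properties.*

*(a) For suitable orthonormal features, $\theta=0$ is a fixed point of every backward rule, and $L_{SV}(0)=\Gamma_*\min L_{SV}>0$.*

*(b) For $A=I$ and $\theta_0=0$, every backward rule satisfies*

$$\|\theta_k-y^{\rm sol}\|^2\ge(1-k/\Gamma_*)\,\|\theta_0-y^{\rm sol}\|^2$$

*for $k=1$, and for all $k$ if $\|J\|\le1$.*

Together with Theorem 2, this shows that the best approximation factor of a backward rule is exactly $\Gamma_*$. Likewise, the best one-step contraction of the squared distance that holds for all orthonormal features is exactly $1-1/\Gamma_*$. The Gramian weights attain both. Taking $J=\gamma I$ shows that the scalar weights are optimal over the class of explicit $\gamma$-Lipschitz schemes.

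The next theorem shows that neither weighting nor gradient stopping achieves this alone.

**Theorem 4: Separation from loss minimization and from unweighted PitStop**

*(a) Suppose $J$ has an eigenvalue of modulus at least 1. Let $b\ge1$ be an integer, and let $\Omega\succ0$ be independent of features and data, with blocks $\Omega_{ij}=0$ for $|i-j|\ge b$. Then minimizing $r^\top\Omega r$ has approximation factor*

$$\Lambda\ge\frac{(n+1)^2}{4b^2}.$$

*(b) Let $M=I$, let $N$ be orthogonal, and let $\alpha>\alpha_n$. The original PitStop method has $\Lambda\ge4(n+1)^2/\pi^2$. If $d\ge2$, there are orthonormal features for which $\rho\ge\cos\frac\pi{n+1}$ at every learning rate.*

Part (a) concerns the minimizer itself, so no choice of optimizer avoids it. The case $b=1$ covers all scalar or matrix weightings of the individual residuals. For $M=I$ and orthogonal $N$, the results compare as follows.

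| Method | Approximation factor $\Lambda$ |
|---|---|
| Minimizer of any fixed reweighting of $L_{PI}$ | at least $(n+1)^2/4$ |
| Original PitStop | at least $4(n+1)^2/\pi^2$ |
| PitStop with $w_i=n+1-i$ | exactly $n+1$, optimal among backward rules |

With orthonormal features, the same weights reduce the worst-case number of PitStop iterations from order $n^2$ to order $n$.

### 4.5 CONTINUOUS TIME

Let $V$ be a Banach space continuously embedded in a real Hilbert space $\mathcal H$, with the spatial boundary conditions built into $V$. Let $\mathcal P:V\to\mathcal H$ be Lipschitz on bounded sets, and suppose that for some $\mu\in\mathbb R$,

$$\langle\mathcal P(x)-\mathcal P(x'),x-x'\rangle\le\mu\|x-x'\|^2\qquad(x,x'\in V).\tag{10}$$

Norms and inner products here are those of $\mathcal H$. Examples are the heat and Allen–Cahn equations on smooth bounded domains of dimension at most three, with $\mathcal H=L^2$ and $V=H^2\cap H_0^1$.

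Put $\mathcal Y=C^1([0,\mathcal T];\mathcal H)\cap C([0,\mathcal T];V)$. Assume that $\partial_ty=\mathcal P(y)$, $y(0)=y^{\rm init}$ has a solution $y^{\rm sol}\in\mathcal Y$. The model is $y_\theta=\sum_j\theta_jf_j$ with linearly independent $f_j\in\mathcal Y$. With $R=\partial_ty_\theta-\mathcal P(y_\theta)$ and $R_0=y_\theta(0)-y^{\rm init}$, define

$$w(t)=\int_0^{\mathcal T-t}e^{2\mu s}ds,\qquad u_j(\theta)=w(0)\langle f_j(0),R_0\rangle+\int_0^{\mathcal T}w\,\langle f_j,R\rangle\,dt.$$

This is the continuous analogue of (2) and (4). It is computed by backpropagating through the pairing of $y_\theta$ with its stopped residual.

**Theorem 5: Gradient stopping without time discretization**

*The field $u$ has a unique zero $\theta^*$. For every $\theta_0$ and all sufficiently small $\eta>0$, the iteration $\theta_{k+1}=\theta_k-\eta u(\theta_k)$ converges geometrically to $\theta^*$. Moreover,*

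$$\int_0^{\mathcal T}\|y_{\theta^*}-y^{\rm sol}\|^2dt\le16\inf_\theta\Big(w(0)\|R_0\|^2+\int_0^{\mathcal T}w^2\|R\|^2dt\Big).$$

## 5 EXAMPLES

The following examples are worked out analytically. We report no numerical experiments.

**Toy example** Let $M=I$ and $N=\begin{pmatrix}0&s\\0&0\end{pmatrix}$. Condition (1) requires $|s|<1$ and $\alpha>|s|$. Here $X_k=\operatorname{diag}(1,1-s^2/4)$ for $k\ge2$, so the exact conditions for $n\ge2$ are $|s|<2$ and $\alpha>s^2/4$. At $|s|=2$ the numerical range is the whole unit disc and convergence fails. The inclusion in (6) must therefore be proper.

**Harmonic oscillator** The experiment in the PitStop paper has $n=45$, $N=I$ and $M^\top M=1.01\,I$. The scalar and Gramian weights coincide, and $\Gamma_*=\sum_{k=0}^{45}1.01^{-k}<38$. The weighted limit is within this factor of the supervised optimum for any features.

Now apply Crank–Nicolson to $\ddot x=-\omega^2x$ in the variables $(x,\dot x)$, with $0<\omega\ne1$. The eigenvalues of $S$ lie on the unit circle, and its eigenvectors $(1,\pm\mathrm i\omega)$ are not orthogonal. By the elliptical range theorem (Horn & Johnson, 1991), $\mathcal N(S)$ is a nondegenerate elliptical disc with the eigenvalues as foci, so $\nu(S)>1$. The original method thus diverges for some features at long horizons, although the scheme conserves energy. With Gramian weights it converges, and $\Gamma_*\le\max(\omega^2,\omega^{-2})(n+1)$.

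**Dissipative linear systems** Let $P+P^\top\preceq0$, $M=I-\vartheta\tau P$ and $N=I+(1-\vartheta)\tau P$, with $\frac12\le\vartheta\le1$. Then

$$\|Mx\|^2-\|Nx\|^2=-2\tau\langle x,Px\rangle+(2\vartheta-1)\tau^2\|Px\|^2\ge0.$$

By (7), the original method converges for every time step $\tau>0$ if $\alpha\ge\|N\|^2/2$. This covers periodic diffusion and advection, which (1) excludes.

**Burgers and Navier–Stokes equations** The explicit discretizations in the PitStop paper have polynomial step maps. Project the argument of $E_i$ onto a ball that contains all states of the solution. This leaves $y^{\rm sol}$ unchanged and makes $E_i$ Lipschitz, so Theorem 2 applies. If $\gamma_i\le1+\mu\tau$ with $\mu\ge0$, then $\Gamma\le(n+1)e^{2\mu n\tau}$. The constant $\mu$ may depend on the grid and the ball.

## 6 RELATED WORK

The closest work is the PitStop paper, which introduced the method and derived (1) from positivity of the quadratic form of $K$. That argument comes from temporal-difference learning (Sutton, 1988; Tsitsiklis & Van Roy, 1997; Schnell et al., 2025). Spectral convergence criteria for given features appear in Ghosh & Bellemare (2020) and Wu et al. (2025). The link between numerical radius, block Toeplitz positivity and the recursion for $X_k$ is classical (Ando, 1973; Engwerda et al., 1993). Theorem 1 uses this link, and additionally requires strict positivity at each finite horizon and control of the learning rate.

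Our weights are analogues of emphatic weights (Sutton et al., 2016). A Markov-chain version of (8) appears in Hallak et al. (2016). Their error bound passes through a contraction modulus, which in our setting would give the factor $\Gamma^2$ in place of $\Gamma$. Gramian inner products are used in model reduction (Rowley, 2005). Scherrer (2010) compares temporal-difference and residual methods as oblique projections. Mou et al. (2020) and Amortila et al. (2023) study optimal approximation factors under sampling, whereas our lower bounds concern feedback rules with full access to the residuals. The proof of Theorem 4 uses the polynomial argument for banded matrices of Demko et al. (1984).

Decaying time weights are used in causal physics-informed training (Wang et al., 2022), and to obtain coercivity in space-time finite elements (French, 1993). Cohen et al. (2023) train with stopped residuals on strongly monotone equations. Theorem 5 combines these last two ideas. Recent analyses of gradient stopping treat Poisson solvers (Zeng et al., 2026) and flow maps at infinite capacity (Shen et al., 2026).

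## 7 CONCLUSION

Feature-independent convergence of PitStop on a linear scheme is decided by the numerical range of the propagator. Time weights remove this condition and extend the guarantee to nonlinear schemes and to continuous time. For linear schemes, they give the best approximation factor available to a backward rule.

Our convergence proofs require a model that is linear in its parameters. For neural networks we bound the error at stationary points but do not show that training reaches one. The discrete results assume a linear implicit part, and the comparisons between methods are worst-case statements. Cheap approximations of the Gramian weights are a natural next question.

## REFERENCES

- P. Amortila, N. Jiang, C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. ICML, 2023.
- T. Ando. Structure of operators with numerical radius one. *Acta Sci. Math. (Szeged)* 34, 1973.
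- Anonymous. PitStop: Physics-informed training with gradient stopping. Manuscript.
- S. N. Cohen, D. Jiang, J. Sirignano. Neural Q-learning for solving PDEs. *JMLR* 24, 2023.
- S. Demko, W. F. Moss, P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.
- J. C. Engwerda, A. C. M. Ran, A. L. Rijkeboer. Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$. *Linear Algebra Appl.* 186, 1993.
- D. A. French. A space-time finite element method for the wave equation. *Comput. Methods Appl. Mech. Engrg.* 107, 1993.
- D. Ghosh, M. G. Bellemare. Representations for stable off-policy reinforcement learning. ICML, 2020.
- A. Hallak, A. Tamar, R. Munos, S. Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. AAAI, 2016.
- R. A. Horn, C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.
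- W. Mou, A. Pananjady, M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.
- C. W. Rowley. Model reduction for fluids, using balanced proper orthogonal decomposition. *Int. J. Bifurcation Chaos* 15, 2005.
- B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. ICML, 2010.
- P. Schnell, L. Guastoni, N. Thuerey. Temporal difference learning: Why it can be fast and how it will be faster. ICLR, 2025.
- M. W. Shen et al. How I learned to stop worrying and love StopGrads. arXiv:2609.16222, 2026.
- R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning* 3, 1988.
- R. S. Sutton, A. R. Mahmood, M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR* 17, 2016.
- J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.
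- S. Wang, S. Sankaran, P. Perdikaris. Respecting causality is all you need for training physics-informed neural networks. arXiv:2203.07404, 2022.
- Z. Wu, A. Greenwald, R. Parr. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv:2501.01774, 2025.
- B. Zeng et al. NPSolver: Neural Poisson solver with iterative physics supervision. arXiv:2605.25786, 2026.

# Appendix

## A MATHEMATICAL PROOFS

Throughout, $\phi=\pi/(n+1)$ and $s_i=\sin(i\phi)$. Since $s_0=s_{n+1}=0$ and $s_{i-1}+s_{i+1}=2s_i\cos\phi$,

$$\sum_{i=1}^ns_is_{i-1}=\|s\|^2\cos\phi,\qquad\sum_{i=0}^n(s_i-s_{i+1})^2=2(1-\cos\phi)\|s\|^2.\tag{11}$$

### A.1 THEOREM 1

**Lemma 1.** *Convergence is feature-independent if and only if $q(y)=y^\top Ky$ is positive definite. In that case $Z=I-W^{1/2}TW^{-1/2}$ satisfies $\nu(Z)<1$, and for $0<\eta\le1/(\|W\|\|A\|^2)$,*

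$$\rho\le1-\eta\,\lambda_{\min}(W)\,\sigma_{\min}(A)^2(1-\nu(Z)).$$

**Proof of Lemma 1** If $q(a)\le0$ for some $a\ne0$, the single feature $A=a$ gives $\rho=1-\eta q(a)\ge1$ for all $\eta>0$.

Conversely, write $K=W^{1/2}(I-Z)W^{1/2}$. Positivity of $q$ means that $\operatorname{Re}v^*Zv<1$ for all complex unit vectors $v$. The only nonzero blocks of $Z$ lie on the subdiagonal. Replacing $v_i$ by $\beta^iv_i$ with $|\beta|=1$ therefore multiplies $v^*Zv$ by $\bar\beta$. Hence

$$\nu(Z)=\max_{\|v\|=1}\operatorname{Re}v^*Zv<1.\tag{12}$$

Let $A^\top KA\xi=\lambda\xi$ with $\|\xi\|=1$, and set $v=W^{1/2}A\xi$. Then $\lambda=\|v\|^2-v^*Zv$ and $\eta\|v\|^2\le1$, so

$$|1-\eta\lambda|\le1-\eta\|v\|^2+\eta\,\nu(Z)\|v\|^2.$$

The claim follows from $\|v\|^2\ge\lambda_{\min}(W)\sigma_{\min}(A)^2$. ∎

**Proof of Theorem 1**

*Step 1: elimination.* With $z_i=My_i$,

$$q(y)=\alpha\|y_0\|^2+\sum_{i=1}^n\big(\|z_i\|^2-z_i^\top Sz_{i-1}\big).$$

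For $X\succ0$, completing the square gives

$$z^\top Xz-z^\top Sz'=\|z-\tfrac12X^{-1}Sz'\|_X^2-\tfrac14z'^\top S^\top X^{-1}Sz'.$$

Eliminating $z_n,\dots,z_1$ in this order produces the pivots $X_1,\dots,X_n$. Since $Sz_0=Ny_0$, the last pivot is $\alpha I-\frac14N^\top X_n^{-1}N$. A form is positive definite exactly when all its successive pivots are. With Lemma 1, this proves (a).

The same elimination shows that $X_1,\dots,X_n\succ0$ exactly when the Hermitian form

$$q_n(z)=\sum_{i=1}^n\|z_i\|^2-\operatorname{Re}\sum_{i=2}^nz_i^*Sz_{i-1}$$

is positive definite. If this holds for all $n$, then

$$\tfrac14N^\top X_n^{-1}N=M^\top(I-X_{n+1})M\prec M^\top M.$$

Thus $\alpha_n<\|M\|^2$, and every $\alpha\ge\|M\|^2$ works at all horizons. If $q_n$ is not positive definite, no $\alpha$ works at horizon $n$.

*Step 2: the numerical range.* Set $\hat z(\zeta)=\sum_iz_i\zeta^i$ and $\Sigma(\zeta)=I-\frac12(\zeta S+\zeta^{-1}S^\top)$. Parseval's identity gives

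$$q_n(z)=\frac1{2\pi}\int_{|\zeta|=1}\hat z(\zeta)^*\Sigma(\zeta)\hat z(\zeta)\,|d\zeta|.\tag{13}$$

On the unit circle,

$$\lambda_{\min}(\Sigma(\zeta))=1-\max_{x\in\mathcal N(S)}\operatorname{Re}(\zeta x).$$

By the Toeplitz–Hausdorff theorem, $\mathcal N(S)$ is compact and convex, so these maxima determine it. There are three cases.

- *$\mathcal N(S)$ is a proper subset of the disc.* Then $\Sigma\succeq0$ on the circle, and $\Sigma\succ0$ at some point and hence on an arc. A nonzero polynomial $\hat z$ cannot vanish on an arc. By (13), every $q_n$ is positive definite.

- *$\mathcal N(S)$ is the whole disc.* Then the polynomial $\det(\zeta\Sigma(\zeta))$ vanishes identically. So $\Sigma$ has a nonzero null vector with rational entries. Clearing denominators and multiplying by $\zeta$ gives a nonzero polynomial $\hat z$ with $\hat z(0)=0$ and $\Sigma\hat z=0$. Hence $q_n(z)=0$ for all $n\ge\deg\hat z$. This case requires $N$ to be singular, because the constant term of the determinant is $\det(-S^\top/2)$.

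- *$\nu(S)>1$.* Choose a unit vector $h$ with $h^*Sh=\nu(S)\beta$ and $|\beta|=1$, and put $z_i=\beta^is_ih$. By (11), $q_n(z)=(1-\nu(S)\cos\phi)\|s\|^2$. This is nonpositive once $\nu(S)\cos\phi\ge1$.

This proves (b), and all of (c) except the rate.

*Step 3: the rate.* Let $\alpha\ge\|M\|^2$. For complex $y$, put $v=W^{1/2}y$ and $z_i=My_i$. Parseval's identity gives

$$\operatorname{Re}v^*Zv=\operatorname{Re}\sum_{i=1}^nz_i^*Sz_{i-1}\le\nu(S)\sum_{i=0}^n\|z_i\|^2\le\nu(S)\|v\|^2.$$

By (12), $\nu(Z)\le\nu(S)$. Since $\lambda_{\min}(W)=\sigma_{\min}(M)^2$, Lemma 1 gives the rate. ∎

### A.2 THEOREM 2

**Lemma 2.** *Let $W$ be admissible for $Q$. For trajectories $y,y'$, put $e=y-y'$ and $\delta=r(y)-r(y')$. Then*

$$2e^\top W\delta\ge\|e\|_Q^2+\|\delta\|_W^2,\qquad\|e\|_W\le(n+1)\|\delta\|_W.$$

**Proof of Lemma 2** We have $(e-\delta)_0=0$ and $(e-\delta)_i=\Phi_i(y_{i-1})-\Phi_i(y'_{i-1})$ for $i\ge1$. Summing (8) and using $W_n\succeq Q_n$ gives

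$$\|e-\delta\|_W^2\le\|e\|_W^2-\|e\|_Q^2.$$

Expanding the left side proves the first inequality.

Condition (8) also gives $\|e_i\|_{W_i}\le\|\delta_i\|_{W_i}+\|e_{i-1}\|_{W_{i-1}}$. Hence $\|e_i\|_{W_i}\le\sum_j\|\delta_j\|_{W_j}\le\sqrt{n+1}\,\|\delta\|_W$. Squaring and summing proves the second inequality. ∎

**Proof of Theorem 2**

*Convergence in (a) and (b).* Apply Lemma 2 to $y=A\theta$ and $y'=A\theta'$, and write $\Delta=\theta-\theta'$. Since $\|A^\top W\delta\|^2\le\|A\|^2\|W\|\|\delta\|_W^2$,

$$\|\Delta-\eta A^\top W\delta\|^2\le\|\Delta\|^2-\eta\|A\Delta\|_Q^2-\eta\big(1-\eta\|W\|\|A\|^2\big)\|\delta\|_W^2.\tag{14}$$

The second inequality of Lemma 2 gives

$$\|\delta\|_W^2\ge\frac{\lambda_{\min}(W)\sigma_{\min}(A)^2}{(n+1)^2}\|\Delta\|^2.$$

The update map is therefore a strict contraction for the learning rates in (a), and Banach's fixed point theorem applies. For $Q=I$ and $\eta=1/(\Gamma\|A\|^2)$, the right side of (14) is at most $(1-1/(\Gamma\kappa(A)^2))\|\Delta\|^2$. This is the rate in (b).

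*Error bounds.* Apply Lemma 2 to $y=A\theta^*$ and $y'=y^{\rm sol}$. Then $\delta=r(A\theta^*)$ and $A^\top W\delta=0$. For any $\theta$, put $p=A\theta-y^{\rm sol}$. The difference $e-p$ lies in the range of $A$, so

$$\|e\|_Q^2+\|\delta\|_W^2\le2e^\top W\delta=2p^\top W\delta\le\|p\|_W^2+\|\delta\|_W^2.$$

This proves (9). The error bound in (b) follows from $\|p\|_W^2\le\Gamma\|p\|^2$.

*Part (c).* Let $\sigma=\sigma_{\min}(M)$. For the scalar weights, $W_n\succeq I$, and the left side of (8) with $Q=I$ is at most

$$(\gamma_i^2w_i+1)\,\|M(x-x')\|^2/\sigma^2=\|x-x'\|_{W_{i-1}}^2.$$

The Gramian weights satisfy $G_n=I$ and $G_{i-1}=I+J^\top G_iJ$, so (8) holds with equality. Since $G_i\preceq G_0$, we have $\|W\|=\Gamma_*$.

*Part (d).* Here $W_n=Q_n$. The left side of (8) equals $\|E_i(x)-E_i(x')\|^2$, which is at most $\|M(x-x')\|^2\le\|x-x'\|^2_{W_{i-1}}$. ∎

### A.3 THEOREM 3

**Proof** Let $x$ be a unit eigenvector of $G_0$ with eigenvalue $\Gamma_*$. Take $y^{\rm init}=x$ and $c_i=0$. Then $y_i^{\rm sol}=J^ix$ and $\|y^{\rm sol}\|^2=\Gamma_*$. At $y=0$ the residual is $(-x,0,\dots,0)$. For block upper triangular $B$, the vector $Br(0)$ is therefore supported at time 0.

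(a) Let the columns of $A$ be the coordinate vectors belonging to times $1,\dots,n$. Then $A^\top Br(0)=0$. Moreover, $L_{SV}(0)=\Gamma_*$ and $\min L_{SV}=\|x\|^2=1$.

(b) If $y$ is supported at times less than $k$, then $r(y)$ and $Br(y)$ are supported at times at most $k$. By induction, $\theta_k$ is supported at times less than $k$. Hence

$$\|\theta_k-y^{\rm sol}\|^2\ge\Gamma_*-\sum_{i=0}^{k-1}\|J^ix\|^2.$$

The sum equals 1 for $k=1$, and it is at most $k$ if $\|J\|\le1$. ∎

### A.4 THEOREM 4

The following lemma is the rank-one case of the oblique projection formula in Scherrer (2010).

**Lemma 3.** *Suppose that, for the single feature $a$, the fixed point of a method solves $a^\top H(a\theta-y^{\rm sol})=0$, where $a^\top Ha\ne0$. Then*

$$\Lambda\ge\frac{\|a\|^2\|H^\top a\|^2}{(a^\top Ha)^2}.$$

**Proof of Lemma 3** Normalize $\|a\|=1$, and write $H^\top a=ca+g$ with $g\perp a$ and $c=a^\top Ha$. If $g=0$, the claim is the trivial bound $\Lambda\ge1$. Otherwise choose the data so that $y^{\rm sol}=g$. Then $\min L_{SV}=\|g\|^2$ and $\theta^*=\|g\|^2/c$. The ratio of losses is $1+\|g\|^2/c^2=\|H^\top a\|^2/c^2$. ∎

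**Proof of Theorem 4(a)** Put $m=(n+1)/b$. Since $\Lambda\ge1$, we may assume $m>2$. Let $k$ be an integer nearest to $m/2$, so that $1\le k<m$ and $k(m-k)\ge(m^2-1)/4$.

The matrix $H=T^\top\Omega T$ is positive definite, and $H_{ij}=0$ for $|i-j|>b$. Choose a complex $x\ne0$ with $Jx=\zeta x$ and $|\zeta|\ge1$, and put $v_i=\zeta^ix$. Then $Tv=(x,0,\dots,0)$, so $Hv$ is supported at times less than $b$. Consequently, $H^jv$ is supported at times less than $jb$ for every $j\ge1$.

Let $f$ be a polynomial of degree at most $k$ with $f(0)=1$. Then $f(H)v$ agrees with $v$ at all times $i\ge kb$. The norms $\|v_i\|$ are nondecreasing, so

$$\|f(H)\|^2\ge\frac{\sum_{i\ge kb}\|v_i\|^2}{\|v\|^2}\ge1-\frac km.\tag{15}$$

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $H$. They are distinct, since otherwise $f(t)=1-t/\lambda_+$ would violate (15). Define $\psi>0$ by $\cosh\psi=(\lambda_++\lambda_-)/(\lambda_+-\lambda_-)$. With $C_k$ the Chebyshev polynomial of degree $k$, take

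$$f(t)=\frac1{\cosh k\psi}\,C_k\Big(\frac{\lambda_++\lambda_--2t}{\lambda_+-\lambda_-}\Big).$$

Then $f(0)=1$ and $\|f(H)\|\le1/\cosh k\psi$. By (15),

$$k^2\sinh^2\psi\le\sinh^2k\psi\le\frac k{m-k}.$$

Finally, let $h_\pm$ be real unit eigenvectors of $H$ for $\lambda_\pm$. Apply Lemma 3 to $a=\sqrt{\lambda_+}\,h_-+\sqrt{\lambda_-}\,h_+$. This gives

$$\Lambda\ge\frac{(\lambda_++\lambda_-)^2}{4\lambda_+\lambda_-}=1+\frac1{\sinh^2\psi}\ge1+k(m-k)\ge\frac{m^2}4.\qquad∎$$

**Proof of Theorem 4(b)** Take a real unit vector $x$ and the feature $a_i=s_iN^ix$. Since $a_0=0$ and $N$ is orthogonal,

$$(K^\top a)_i=(s_i-s_{i+1})N^ix\qquad(0\le i\le n).$$

By (11), $a^\top Ka=(1-\cos\phi)\|a\|^2$ and $\|K^\top a\|^2=2(1-\cos\phi)\|a\|^2$. Lemma 3 with $H=K$ gives $\Lambda\ge2/(1-\cos\phi)\ge4/\phi^2$.

If $d\ge2$, add the feature $a_i'=(-1)^is_iN^ix'$ for a unit vector $x'\perp x$, and normalize both features. They are orthonormal, and

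$$A^\top KA=\operatorname{diag}(1-\cos\phi,\ 1+\cos\phi).$$

Hence $\rho=|1-\eta|+\eta\cos\phi\ge\cos\phi$ for every $\eta>0$. ∎

### A.5 THEOREM 5

**Proof** For $y,v\in\mathcal Y$, define

$$\mathcal B(y;v)=w(0)\langle v(0),y(0)-y^{\rm init}\rangle+\int_0^{\mathcal T}w\,\langle v,\partial_ty-\mathcal P(y)\rangle\,dt,$$

$$\|v\|_\circ^2=w(0)\|v(0)\|^2+\int_0^{\mathcal T}\|v\|^2dt.$$

The weight satisfies $w\ge0$, $w(\mathcal T)=0$ and $-\dot w=1+2\mu w$. For $y,y'\in\mathcal Y$ and $e=y-y'$, condition (10) and integration by parts give

$$\begin{aligned}
2\mathcal B(y;e)-2\mathcal B(y';e)&\ge2w(0)\|e(0)\|^2+\int_0^{\mathcal T}w\Big(\frac d{dt}\|e\|^2-2\mu\|e\|^2\Big)dt\\
&=\|e\|_\circ^2.
\end{aligned}\tag{16}$$

Since $u_j(\theta)=\mathcal B(y_\theta;f_j)$, it follows that

$$2(\theta-\theta')^\top\big(u(\theta)-u(\theta')\big)\ge\sigma\|\theta-\theta'\|^2,$$

where $\sigma>0$ is the least eigenvalue of the Gram matrix of the $f_j$ for $\|\cdot\|_\circ$. The field $u$ is also Lipschitz on bounded sets. A continuous strongly monotone map of a Euclidean space is bijective, so $u$ has a unique zero $\theta^*$.

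Let $\ell$ be a Lipschitz constant of $u$ on the closed ball about $\theta^*$ of radius $\|\theta_0-\theta^*\|$. On this ball,

$$\|\theta-\eta u(\theta)-\theta^*\|^2\le(1-\eta\sigma+\eta^2\ell^2)\|\theta-\theta^*\|^2.$$

For $0<\eta<\sigma/\ell^2$, the iterates therefore stay in the ball and converge geometrically.

For the error bound, fix $\theta$ and put $\varepsilon^2=w(0)\|R_0\|^2+\int_0^{\mathcal T}w^2\|R\|^2dt$. By Cauchy–Schwarz, $|\mathcal B(y_\theta;v)|\le\varepsilon\|v\|_\circ$. Both $y'=y^{\rm sol}$ and $y'=y_{\theta^*}$ satisfy $\mathcal B(y';y_\theta-y')=0$. In both cases (16) gives $\|y_\theta-y'\|_\circ\le2\varepsilon$. Hence $\|y_{\theta^*}-y^{\rm sol}\|_\circ\le4\varepsilon$. Squaring and taking the infimum over $\theta$ completes the proof. ∎
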